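# Convex-Submodular Minimax Optimization: The Cost of the Ground Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex-submodular minimax problem asks for a point that minimizes a convex loss against the worst feasible subset of an $n$-element ground set. The standard algorithms examine the whole ground set at every gradient step, so their cost is the product of $n$ and the number of steps. We ask whether this product is necessary, and show that it is not. For monotone Lipschitz objectives, any matroid and any fixed $\delta>0$, we obtain ratio $1-1/e-\delta$ and additive error $\epsilon$ with $O(1/\epsilon^2+n\log^4 n)$ oracle queries. This is optimal up to the logarithms. The algorithm evaluates large sets of elements at once, and we determine the complexity when every element of a queried set is charged separately. For a cardinality constraint $k$ and large $n$, it is $\Theta(n\min\{k^{1/3}\epsilon^{-2/3},\epsilon^{-1}\})$, with no logarithmic gap.

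## 1 Introduction

In many robust learning problems a continuous decision is tested against a discrete choice, such as a set of recommended items or of training examples. Adibi, Mokhtari and Hassani (2022) model this by

$$\mathrm{OPT}=\min_{x\in\mathcal X}\max_{S\in\mathcal I}f(x,S),\tag{1}$$

where $f$ is convex in $x$ and monotone submodular in $S$, and $\mathcal I$ is a matroid of rank $k$ on a ground set $V$ of size $n$.

Their Gradient Greedy method (GG) takes $O(1/\epsilon^2)$ gradient steps and spends $nk$ evaluations on each. They then reduce the two factors separately. Replacement greedy brings a step down to one scan of $V$, and an extra-gradient method reduces the number of steps for smooth objectives. In every case, each step visits all of $V$.

There is a reason to expect this to be unavoidable. An element that is irrelevant at most iterates can be very valuable at a few of them, and then it matters at their average. Even for $k=1$, an algorithm that evaluates one element at a time needs $\Omega(n\epsilon^{-2/3})$ evaluations (Carmon et al., 2021).

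In this paper we ask: *must the size of the ground set be multiplied by a power of $1/\epsilon$?* We answer this for two measures of cost. The first is the usual number of oracle *queries*. The second is the number of *inspections*, which counts each element once for every point $x$ at which it is examined.

**Table 1.** Total cost for fixed $\delta>0$. Here $\kappa=MD/\epsilon$, where $M$ is the Lipschitz constant and $D$ is the diameter of $\mathcal X$, and $P=\min\{k^{1/3}\kappa^{2/3},\kappa\}$. The row for LRG assumes $n\ge(k\kappa^2)^{1+\gamma}$ for a fixed $\gamma>0$.

| Method | Ratio | Constraint | Queries | Inspections |
|---|---|---|---|---|
| GG (Adibi et al., 2022) | $1-1/e$ | cardinality | $O(nk\kappa^2)$ | $O(n\kappa^2)$ |
| GG with the inner solver of Terao (2026) | $1-1/e-\delta$ | matroid | $\tilde O(n\kappa^2)$ | $O(n\kappa^2)$ |
| Asi et al. (2021) | $1$ | $k=1$ | $\tilde O(n\kappa^{2/3}+\kappa^2)$ | same |
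| **GGS (Theorem 3)** | $1-1/e-\delta$ | matroid | $O(\kappa^2+n\log^4n)$ | |
| **LRG (Theorem 4)** | $1-1/e-\delta$ | cardinality | $O(nP)$ | $O(nP)$ |
| **Lower bound (Theorem 1)** | any constant | matroid | $\Omega(\kappa^2+n)$ | |
| **Lower bound (Theorem 2)** | any constant | cardinality | | $\Omega(nP)$ |

### 1.1 Our Contributions

**The query complexity is additive.** We give an algorithm, Gradient Group-Sampling (GGS), whose cost is that of one convex minimization plus polylogarithmically many queries per element (Theorem 3). The bound depends on neither the rank nor the dimension, and both of its terms are necessary (Theorem 1).

The algorithm never solves an inner maximization. It keeps an approximate counter of the total marginal gain of each element. Monotonicity and submodularity let it find the counters that should move without looking at the others individually.

**The optimal number of scans.** For a cardinality constraint, we show that the equivalent of $\Omega(P)$ scans of the ground set is necessary when inspections are counted (Theorem 2). A second algorithm, Level Reweighted-Greedy (LRG), matches this for large $n$ (Theorem 4). Thus the $\kappa^2$ scans of GG can always be reduced to $O(\kappa)$, and to fewer when $k\ll\kappa$.

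### 1.2 Related Work

Zhang et al. (2024) improved the ratio for Problem (1) under a matroid from $1/2$ to $1-1/e$. Their method takes $O(1/\epsilon^2)$ iterations, each using an estimate of the gradient of the multilinear extension. For a single submodular function, nearly linearly many queries suffice under a cardinality constraint (Li et al., 2022) or a matroid (Terao, 2026), and are necessary (Peng and Rubinstein, 2025). Using these solvers inside GG leaves the product in place.

The closest work on the number of scans concerns the maximum of $n$ convex losses, which corresponds to $k=1$. Carmon et al. (2021) show that $\tilde\Theta(\kappa^{2/3})$ scans are optimal, and Asi et al. (2021) improve the lower-order term. Carmon and Hausler (2022) extend the approach to distributionally robust objectives, which are linear in the adversary's variable. Theorem 2 adapts the chain construction of Carmon et al. to general $k$. Theorem 3 shows that queries on sets circumvent their lower bound at ratio $1-1/e-\delta$.

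Our algorithms build on several known ideas.

- **For GGS.** The counters are those of Morris (1978). Charging work to randomized counter increments follows Koufogiannakis and Young (2014). Random thresholds come from precision sampling (Andoni et al., 2011), and sampling marginals by binary splitting appears in submodular minimization (Axelrod et al., 2020). The potential is a matroid version of the $p$-norm potential (Gentile, 2003). The weighting that yields $1-1/e$ is due to Filmus and Ward (2014) and Zhang et al. (2024). We combine it with the Poisson rounding of Dughmi et al. (2011).
- **For LRG.** We use the level method (Lemaréchal et al., 1995), the reweighting of Clarkson (1995), and the greedy analysis of Nemhauser et al. (1978). Related sampling arguments for a fixed submodular function appear in Kumar et al. (2013) and Barbosa et al. (2016).

## 2 The Cost of Convex-Submodular Minimax Optimization

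Throughout, $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $D$, the matroid has no loops, and $n\ge2$. The algorithm knows $\mathcal X$ and $\mathcal I$. We write

$$\bar\phi(x)=\max_{S\in\mathcal I}f(x,S),\qquad \Delta_if(x,S)=f(x,S\cup\{i\})-f(x,S).$$

**Assumption 1.** The function $f:\mathcal X\times2^V\to\mathbb R_+$ is monotone submodular in $S$, and convex and $M$-Lipschitz in $x$.

We do not assume smoothness. We set $\kappa=MD/\epsilon$ and assume $\kappa\ge1$.

**Definition 1.** A *query* is a pair $(x,S)\in\mathcal X\times2^V$. It returns $f(x,S)$ and a subgradient $\nabla f(x,S)$ in $x$ of norm at most $M$. The *inspections* of a run are the distinct pairs $(x,i)$ such that $i\in S$ for some query $(x,S)$.

For example, one run of greedy makes about $nk$ queries and $n$ inspections. We use the solution concept of Adibi et al., taken in expectation.

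**Definition 2.** A random point $\hat x\in\mathcal X$ is an *$(\alpha,\epsilon)$-approximate minimax solution* if $\alpha\,\mathbb E\bar\phi(\hat x)\le\mathrm{OPT}+\epsilon$.

We begin with the negative results. They apply to randomized algorithms that return such a solution on all instances with given $n,k,M,D$, in every dimension. In both statements $\alpha\in(0,1]$ is arbitrary, and the constants $c,\kappa_0>0$ depend only on $\alpha$.

**Theorem 1.** *Let $\kappa\ge\kappa_0$ and $1\le k\le n/2$. Every algorithm for matroids of rank $k$ makes at least $c(n+\kappa^2)$ queries in expectation on some instance.*

**Theorem 2.** *Let $\kappa\ge\kappa_0$ and $1\le k\le n$. Every algorithm for the constraint $|S|\le k$ makes at least $c\,nP$ inspections in expectation on some instance, where*

$$P=\min\{k^{1/3}\kappa^{2/3},\ \kappa\}.$$

Theorem 1 combines two standard constructions. Theorem 2 implies that an algorithm restricted to sets of size at most $s$ needs $\Omega(nP/s)$ queries. For small $k$, an additive bound therefore requires queries on sets much larger than the feasible ones.

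For the positive results we use one simple observation. Since $\bar\phi$ is $M$-Lipschitz, $\bar\phi\le\mathrm{OPT}+MD$ on $\mathcal X$. If $\mathrm{OPT}\ge2MD$, every point is a $(2/3,0)$-approximate solution, and $2/3>1-1/e$. When proving an approximation guarantee we may therefore assume

$$\bar\phi(x)\le3MD\qquad\text{for all }x\in\mathcal X.\tag{2}$$

Our bounds on cost do not use (2).

## 3 Algorithms

We first describe two subroutines, one for each algorithm.

**Group sampling subroutine.** Let $h:2^V\to\mathbb R_+$ be monotone with $h(B)\le\sum_{i\in B}h(i)$, and let $a\in\mathbb R_{>0}^V$. The procedure $\mathrm{Sample}(h,a)$ draws independent uniform $\xi_i\in(0,1)$ and returns

$$J=\{i:\ h(i)>\xi_ia_i\}.$$

To find $J$, it partitions $V$ into classes according to the dyadic interval $[Z,2Z)$ that contains $\xi_ia_i$. On each nonempty class it runs the following recursion, starting with $B$ equal to the class.

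1. Evaluate $h(B)$, and discard $B$ if $h(B)\le Z$.
2. Otherwise, if $B=\{i\}$, compare $h(i)$ with $\xi_ia_i$. If $|B|>1$, recurse on the two halves of $B$.

**Lemma 1.** *The set $J$ contains each $i$ independently with probability $\min\{1,h(i)/a_i\}$. The expected number of evaluations of $h$ is*

$$O\Big(\log\frac{n\max_ia_i}{\min_ia_i}+\mathbb E|J|\,\log^2n\Big).$$

In particular, a call that is unlikely to return anything costs only polylogarithmically many queries.

**Sampled greedy subroutine.** Consider the constraint $|S|\le k$, a point $x$, positive weights $w$ on $V$, and an integer $s$. Start from $S_0=\emptyset$. For $j=0,\dots,k-1$, draw $s$ independent elements with probabilities proportional to $w$. Form $S_{j+1}$ by adding the one with the largest marginal gain, and call that gain $\tau_j$.

The procedure $\mathrm{SGreedy}(x,w,s)$ returns $S=S_k$, together with the pair $(A,\tau)=(S_j,\tau_j)$ that minimizes $f(x,S_j)+k\tau_j$. Write $\alpha_k=1-(1-1/k)^k$.

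**Lemma 2.** *Let $B=\{i:\Delta_if(x,A)>\tau\}$. Then $\alpha_kf(x,O)\le f(x,S)$ for every $O\subseteq V\setminus B$ with $|O|\le k$. Moreover, $\Pr[w(B)>\rho\,w(V)]\le ke^{-\rho s}$ for every $\rho\in(0,1)$.*

### 3.1 Gradient Group-Sampling

Let $\mathcal K=\mathrm{conv}\{1_S:S\in\mathcal I\}$, and let $F(x,\cdot)$ be the multilinear extension of $f(x,\cdot)$. We use the following rounding theorem (Chekuri et al., 2010). Given only $y\in\mathcal K$ and the matroid, one can draw a random set $\mathrm{Round}(y)\in\mathcal I$ whose expected value, under every monotone submodular function, is at least the value of that function's multilinear extension at $y$.

For $\delta\in(0,1/10]$, set

$$L=2\ln\frac{4n\kappa}{\delta},\quad\mu=\frac\delta L,\quad\eta=\frac{\delta^2}L,\quad T=\Big\lceil\frac{2nL^2}{\delta^3}\Big\rceil,\quad b=\Big\lceil\frac{\kappa^2}T\Big\rceil,\quad r_0=\frac{\epsilon T}n .$$

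> **Algorithm 1: Gradient Group-Sampling (GGS)**
>
> Start from any $x\in\mathcal X$, with counters $R_1(i)=r_0$ for all $i\in V$. For $t=1,\dots,T$:
>
> 1. Let $y_t$ maximize $\sum_iR_t(i)\,y_i^{1-\mu}$ over $y\in\mathcal K$.
> 2. Repeat $b$ times: draw a fresh $S\sim\mathrm{Round}(y_t)$ and set $x\leftarrow\pi_{\mathcal X}\big(x-\frac{D}{M\sqrt{Tb}}\nabla f(x,S)\big)$. Choose $x_t$ uniformly among the $b$ points just queried.
> 3. Draw $z\in[0,1]$ with density $e^z/(e-1)$. Put each $i$ in $A_t$ independently with probability $1-e^{-zy_{t,i}}$.
> 4. Let $h_t(B)=\min\{3MD,\ f(x_t,A_t\cup B)-f(x_t,A_t)\}$ and $J_t=\mathrm{Sample}(h_t,\eta R_t)$.
> 5. Obtain $R_{t+1}$ from $R_t$ by multiplying the counters in $J_t$ by $1+\eta$.
>
> Return the average $x_{sol}$ of the points $x_t$ with $J_t=\emptyset$, or any point if there are none.

Here $\pi$ denotes Euclidean projection. Step 1 is a concave maximization over the matroid polytope and makes no query to $f$.

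Counters grow geometrically, so each is raised only polylogarithmically often. This has two consequences. First, it bounds the total cost of step 4. Second, most rounds raise no counter. In such a round no marginal gain is too large for its counter to account for, which is why only these rounds are averaged.

**Theorem 3.** *Under Assumption 1 and for any matroid, GGS returns a $(1-1/e-4\delta,\,5\epsilon)$-approximate minimax solution. Its expected number of queries is*

$$O\big(\kappa^2+n\,\delta^{-3}\log^4(n\kappa/\delta)\big).$$

*For fixed $\delta$, this is $O(\kappa^2+n\log^4n)$.*

Rescaling $\delta$ and $\epsilon$ gives the entry in Table 1. Together with Theorem 1, this shows that the query complexity of Problem (1) is $\tilde\Theta(n+\kappa^2)$ at every fixed ratio in $(0,1-1/e)$.

### 3.2 Level Reweighted-Greedy

We now count inspections, under the constraint $|S|\le k$. Algorithm 2 is given a level $\theta$ and an accuracy $\epsilon$. It either proves $\mathrm{OPT}>\theta$ or finds a point that is good relative to $\theta$. Fix $\delta\in(0,1/2)$ and an integer $q\ge1$, and set

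$$m=\lceil q/\delta\rceil,\qquad N=\big\lceil\min\{\kappa,(qk\kappa^2)^{1/3}\}\big\rceil,\qquad T=2Nm,$$

$$\beta=(3n)^{1/(q+1)},\qquad s=\big\lceil\beta T\ln\big(2k(\kappa^2+2)\big)\big\rceil .$$

> **Algorithm 2: One level of Level Reweighted-Greedy (LRG)**
>
> Fix $x_0\in\mathcal X$, and set $\mathcal C=\mathcal X$ and $w\equiv1$. Repeat until $T$ pairs have been recorded:
>
> 1. Let $x=\pi_{\mathcal C}(x_0)$ and $(S,A,\tau)=\mathrm{SGreedy}(x,w,s)$.
> 2. If $f(x,S)>\theta+\epsilon$, *cut*: intersect $\mathcal C$ with $\{x':f(x,S)+\langle\nabla f(x,S),x'-x\rangle\le\theta\}$. If $\mathcal C$ becomes empty, return "$\mathrm{OPT}>\theta$".
> 3. Otherwise, *scan*: compute $B=\{i:\Delta_if(x,A)>\tau\}$. If $w(B)\le w(V)/(\beta T)$, record $(x,B)$ and multiply the weights in $B$ by $\beta$.
>
> Split the recorded points into $2N$ blocks of $m$ consecutive points. Return the average $x_{sol}$ of the points in the $N$ blocks of smallest diameter.

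LRG runs Algorithm 2 inside a bisection on $\theta$, described in Appendix A.5. The reweighting ensures that an element lies in at most $q$ recorded sets. Consequently, the errors caused by overlooked elements largely cancel in the average.

**Theorem 4.** *Fix $\delta$ and $q$. Under Assumption 1 and the constraint $|S|\le k$, the output $\hat x$ of LRG always satisfies $(1-1/e-\delta)\bar\phi(\hat x)\le\mathrm{OPT}+\epsilon$. In expectation, LRG makes $O(P)$ scans, and its numbers of queries and of inspections are both*

$$O\Big(P\big(n+n^{1/(q+1)}k\kappa^2\log(2k\kappa)\big)\Big).$$

*In particular, both are $O(nP)$ when $n\ge(k\kappa^2)^{1+\gamma}$ for a fixed $\gamma>1/q$.*

**Remark 1.** The proof gives the ratio $\min\{2/3,(1-\delta)\alpha_k\}$. Since $\alpha_k\ge1-e^{-1-1/(2k)}\ge1-1/e+1/(8k)$, the choice $\delta=1/(8k)$ gives ratio $1-1/e$. So for each fixed $k$ and large $n$, the inspection complexity at exactly this ratio is $\Theta(n\kappa^{2/3})$.

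## 4 Conclusion

At every fixed ratio below $1-1/e$, the continuous and discrete parts of Problem (1) contribute additively to its query complexity. When elements are charged individually, a product remains, and for large $n$ the optimal number of scans is $\Theta(\min\{k^{1/3}\kappa^{2/3},\kappa\})$.

These results concern access to $f$, and we do not claim nearly linear running time. We also leave open whether the additive bound holds at the exact ratio $1-1/e$ for unbounded rank.

## A Appendix

### A.1 Proof of Theorem 1

It suffices to prove the bounds $\Omega(n)$ and $\Omega(\kappa^2)$ separately.

**The term $n$.** We hide one element, as in Kuhnle (2021) and Li et al. (2022). Fix $V_0\subseteq V$ of size $n-k+1\ge n/2$. The matroid $\mathcal I=\{S:|S\cap V_0|\le1\}$ has rank $k$. Let $\mathcal X=[0,D]$ and $K=\lceil16/\alpha\rceil$.

Choose $i^*\in V_0$ uniformly, and let $t(x)$ be $x/D$ or $1-x/D$ according to a fair coin. Define

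$$g_0(S)=\min\Big\{1,\frac{|S\cap V_0|}K\Big\},\qquad g_1(S)=\min\Big\{1,\frac{|S\cap V_0|}K+\mathbf 1[i^*\in S]\Big\},$$

$$f(x,S)=MD\big((1-t(x))\,g_0(S)+t(x)\,g_1(S)\big).$$

Assumption 1 holds, $\mathrm{OPT}=MD/K$, and $\bar\phi(x)\ge MD\,t(x)$. A query distinguishes $f$ from $MD\,g_0$ only if $i^*\in S$ and $|S\cap V_0|<K$.

Let $Q=|V_0|/(16K)$, and suppose that the expected number of queries is at most $Q/16$. Consider a reference run on $MD\,g_0$ with the same random bits, stopped with output $0$ if it exceeds $Q$ queries. It makes a distinguishing query with probability at most $1/16$. The true run exceeds $Q$ queries with probability at most $1/16$. So the two outputs agree with probability at least $7/8$.

The reference output is independent of the coin, and hence has $t\ge1/2$ with probability at least $1/2$. Therefore $\alpha\,\mathbb E\bar\phi(\hat x)\ge3\alpha MD/16$. For $\kappa\ge16/\alpha$ we have $\mathrm{OPT}+\epsilon\le\alpha MD/8$, a contradiction.

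**Hidden directions.** The remaining lower bounds use a standard random rotation (see Woodworth and Srebro, 2016). Rescale so that $M=1$ and $\mathcal X$ is the unit ball. Then $D=2$ and $\epsilon=2/\kappa$. For an integer $m\ge1$, let $u_1,\dots,u_m$ be a uniformly random orthonormal system, and put

$$v_j(x)=\langle u_j,x\rangle,\qquad a=\frac1{\sqrt m},\qquad\nu=\frac a{4m},\qquad x^*=a\sum_ju_j\in\mathcal X .$$

An *idealized oracle* keeps a nondecreasing index $p$, initially $0$. At each call it first updates $p$, using only the calls so far and data independent of the $u_j$. It then answers without using $u_{p+1},\dots,u_m$.

Conditionally on the past of a run against such an oracle, each $u_j$ with $j>p$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_p$. So the next point $x$ chosen by the algorithm satisfies $\mathbb E\,v_j(x)^2\le1/(d-m)$.

Fix a bound on the number of calls, and take $d$ large. By Chebyshev's inequality and a union bound, with probability at least $11/12$ every queried point and the output satisfy

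$$|v_j(x)|<\nu/2\qquad\text{for all }j>p,\tag{3}$$

where $p$ is the index at the moment $x$ is chosen.

**The term $\kappa^2$.** Following Nemirovski and Yudin (1983), let

$$f(x,S)=\max\Big\{0,\ \max_{j\le m}\big(a-v_j(x)-j\nu\big)\Big\}.$$

The oracle returns the gradient of the first maximal term. The point $x^*$ shows that $\mathrm{OPT}=0$.

The idealized oracle increases $p$ by one at each call and omits the terms with $j>p$. Under (3), term $p+1$ exceeds all later terms, so the true and idealized answers agree.

Suppose that the expected number of queries is at most $m/4$. With probability at least $1-\frac14-\frac1{12}\ge\frac12$, the two runs coincide, they end with $p<m$, and (3) holds at the output. In that case $\bar\phi(\hat x)\ge a-\nu/2-m\nu\ge a/2$. Hence $\alpha\,\mathbb E\bar\phi(\hat x)\ge\alpha/(4\sqrt m)$. This exceeds $\epsilon$ for $m=\lfloor(\alpha\kappa/9)^2\rfloor$, a contradiction. ∎

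### A.2 Proof of Theorem 2

Use the hidden directions with $m=\lfloor\alpha P/17\rfloor$. This is positive for large $\kappa$, because $P\ge\kappa^{2/3}$. Let $k'=\min\{k,m\}$ and $v_0\equiv a$. Choose $\sigma(1),\dots,\sigma(m)\in V$ independently and uniformly, and define

$$\ell_j(x)=\frac{\big(v_{j-1}(x)-v_j(x)-\nu\big)_+}{2\sqrt{k'}},\qquad f(x,S)=\max\Big\{\sum_{j\in J}\ell_j(x):\ J\subseteq\sigma^{-1}(S),\ |J|\le k'\Big\}.$$

**The instance is valid.** For fixed $x$, the function $f$ is the weighted rank function of a uniform matroid, evaluated at $\sigma^{-1}(S)$. It is therefore monotone and submodular.

For fixed $S$, it is a maximum of convex sums. Each sum has a subgradient equal to $1/(2\sqrt{k'})$ times a difference of two sums of at most $k'$ orthonormal vectors. So $f$ is $1$-Lipschitz.

All $\ell_j$ vanish at $x^*$, and thus $\mathrm{OPT}=0$. On the other hand, if $v_m(x)<\nu/2$, the numerators of the $\ell_j$ sum to at least $a-\nu/2-m\nu\ge a/2$. The $k'$ largest of the $\ell_j$ are held by at most $k$ elements, so

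$$v_m(x)<\nu/2\quad\Longrightarrow\quad\bar\phi(x)\ge\frac{k'}m\cdot\frac a{4\sqrt{k'}}=\frac{\sqrt{k'}}{4m^{3/2}}.\tag{4}$$

**Each direction costs $\Omega(n)$ inspections.** Strengthen the oracle so that an inspection $(x,i)$ reveals $j$, $\ell_j(x)$ and $\nabla\ell_j(x)$ for all $j$ with $\sigma(j)=i$ and $\ell_j(x)>0$. Every query can be answered from its inspections, so we regard the inspections as the oracle calls.

On the call $(x,i)$, the idealized oracle increases $p$ by one if $p<m$ and $\sigma(p+1)=i$. It then reports only indices $j\le p$. Under (3) we have $\ell_j(x)=0$ for all $j\ge p+2$, so the true and idealized answers agree.

When the idealized index reaches $p$, the element $\sigma(p+1)$ is independent of the past. It does not affect the answers until it is inspected. Call this stage *short* if it ends within $n/4$ calls. Each stage is short with probability at most $1/4$.

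To reach $p=m$ within $Q=nm/16$ calls, at least $3m/4$ stages must be short. By Markov's inequality this has probability at most $1/3$.

Suppose that the expected number of inspections is at most $Q/12$. With probability at least $1-\frac13-\frac1{12}-\frac1{12}=\frac12$, the two runs coincide, they end within $Q$ calls with $p<m$, and the output satisfies (3). The choice of $m$ gives

$$\frac{m^{3/2}}{\sqrt{k'}}=\max\Big\{m,\frac{m^{3/2}}{\sqrt k}\Big\}\le\frac{\alpha\kappa}{17}.$$

By (4), $\alpha\,\mathbb E\bar\phi(\hat x)\ge17/(8\kappa)>\epsilon$, a contradiction. ∎

### A.3 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By monotonicity, a discarded set contains no element of $J$. So the procedure finds $J$, whose distribution is as stated. Write $p_i=\min\{1,h(i)/a_i\}$.

If a set $B$ is split, then $\sum_{i\in B}h(i)\ge h(B)>Z$. Hence

$$1\le\sum_{i\in B}\min\Big\{1,\frac{h(i)}Z\Big\}\le2\sum_{i\in B}\min\Big\{1,\frac{h(i)}{\xi_ia_i}\Big\}.$$

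Each element lies in at most $\lceil\log_2n\rceil$ sets that are split, and each split causes two evaluations. So the number of evaluations is at most the number of classes plus

$$4\lceil\log_2n\rceil\sum_i\min\Big\{1,\frac{h(i)}{\xi_ia_i}\Big\}.$$

The $i$th summand has expectation $p_i+p_i\ln(1/p_i)\le p_i(1+\ln n)+1/n$, and $\sum_ip_i=\mathbb E|J|$.

The number of classes is at most $2+\log_2(\max_ia_i/\min_ia_i)+\log_2(1/\min_i\xi_i)$. The last term has expectation $O(\log n)$. ∎

**Proof of Lemma 2.** Let $U=f(x,A)+k\tau$. By the choice of $(A,\tau)$, we have $\tau_j\ge(U-f(x,S_j))/k$ for every $j$. Hence

$$U-f(x,S_k)\le(1-1/k)^k\big(U-f(x,\emptyset)\big)\le(1-1/k)^kU,$$

so $\alpha_kU\le f(x,S)$. If $O\cap B=\emptyset$ and $|O|\le k$, then $f(x,O)\le f(x,A)+\sum_{i\in O}\Delta_if(x,A)\le U$. This proves the first claim.

For the second, condition on $S_j$. Let $\lambda$ be the largest number such that the elements with $\Delta_if(x,S_j)\ge\lambda$ have total weight greater than $\rho\,w(V)$. Except with probability at most $e^{-\rho s}$, one of these elements is drawn, and then $\tau_j\ge\lambda$. In that case the elements with gain greater than $\tau_j$ have weight at most $\rho\,w(V)$. A union bound over $j$ finishes the proof. ∎

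### A.4 Proof of Theorem 3: Gradient Group-Sampling (GGS) Convergence

Define

$$Y_t(i)=R_{t+1}(i)-R_t(i),\qquad\bar h_t(i)=\min\{h_t(i),\eta R_t(i)\},\qquad\Phi(R)=\max_{y\in\mathcal K}\sum_iR(i)\,y_i^{1-\mu}.$$

Let $\mathbb E_t$ denote expectation conditional on everything before the call to $\mathrm{Sample}$ in round $t$. The function $h_t$ satisfies the hypotheses of Lemma 1, so

$$\mathbb E_tY_t(i)=\bar h_t(i)\le3MD,\qquad\mathbb E R_{T+1}(i)\le r_0+3MDT\le4n\kappa\,r_0.\tag{5}$$

**Step 1: the number of queries.** The counter of $i$ is raised $\ln(R_{T+1}(i)/r_0)/\ln(1+\eta)$ times. By (5) and Jensen's inequality, the expectation of this number is at most

$$C:=2L/\eta=2L^2/\delta^2.$$

Thus $\sum_t\mathbb E|J_t|\le nC$. In the same way, $\mathbb E\ln(\max_iR_{T+1}(i)/r_0)\le\ln(4n^2\kappa)\le L$.

By Lemma 1, the calls to $\mathrm{Sample}$ cost $O(TL+nC\log^2n)$ queries in expectation. The gradient steps cost $Tb\le T+\kappa^2$ queries. This gives the stated bound.

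For fixed $\delta$, the term $n\log^4(n\kappa)$ is $O(n\log^4n)$ if $\kappa\le n$, and is $O(\kappa^2)$ otherwise.

**Step 2: the gradient steps.** We show that

$$\sum_t\mathbb E\Big[f(x_t,A_t)+\sum_iy_{t,i}h_t(i)\Big]\le\frac e{e-1}\,T\,(\mathrm{OPT}+\epsilon).\tag{6}$$

Fix $x$ and $y$, and put $G(z)=F(x,1-e^{-zy})$, with the exponential taken coordinatewise. Let $A$ contain each $i$ independently with probability $1-e^{-zy_i}$. Then $G(z)=\mathbb Ef(x,A)$ and

$$G'(z)=\sum_iy_ie^{-zy_i}\,\partial_iF(x,1-e^{-zy})=\sum_iy_i\,\mathbb E\,\Delta_if(x,A).$$

Since $G(0)\ge0$ and $1-e^{-y}\le y$,

$$\int_0^1\frac{e^z}{e-1}\big(G(z)+G'(z)\big)\,dz=\frac{eG(1)-G(0)}{e-1}\le\frac e{e-1}F(x,y).$$

As $h_t(i)\le\Delta_if(x_t,A_t)$, the left side of (6) is at most $\frac e{e-1}\sum_t\mathbb EF(x_t,y_t)$.

With our step size, projected gradient descent has regret at most $MD\sqrt{Tb}\le Tb\,\epsilon$ on every sequence of $Tb$ convex $M$-Lipschitz losses (Zinkevich, 2003). All sets drawn for the gradient steps are feasible. Comparing with a minimizer of $\bar\phi$, their losses sum to at most $Tb(\mathrm{OPT}+\epsilon)$.

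Each set is drawn afresh, so the conditional expectation of its loss at the current point $x$ is at least $F(x,y_t)$. Since $x_t$ is uniform among the $b$ points of its round, $\sum_t\mathbb EF(x_t,y_t)\le T(\mathrm{OPT}+\epsilon)$. This proves (6).

**Step 3: the potential.** We show that

$$\mathbb E\,\Phi(R_{T+1})\le e^{2\delta}\Big(2\epsilon T+\sum_t\mathbb E\sum_iy_{t,i}h_t(i)\Big).\tag{7}$$

Fix $t$ and write $y=y_t$. All coordinates of $y$ are positive, because $\mathcal K$ contains a positive vector and $u\mapsto u^{1-\mu}$ has infinite slope at $0$. Let $y'$ attain $\Phi(R_{t+1})$, and put

$$c_i=R_t(i)\,y_i^{1-\mu},\qquad u_i=y_i'/y_i,\qquad\rho_i=R_{t+1}(i)/R_t(i).$$

First-order optimality of $y$ in the direction $y'-y$ gives $\sum_ic_iu_i\le\sum_ic_i=\Phi(R_t)$. By the weighted AM–GM inequality,

$$\Phi(R_{t+1})=\sum_ic_i\rho_iu_i^{1-\mu}\le\sum_ic_i\big(\mu\rho_i^{1/\mu}+(1-\mu)u_i\big)\le\Phi(R_t)+\mu\sum_ic_i\big(\rho_i^{1/\mu}-1\big).$$

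Here $\rho_i\in\{1,1+\eta\}$, and $\mu((1+\eta)^{1/\mu}-1)\le\mu(e^\delta-1)\le e^\delta\eta$. Also $y_i^{1-\mu}\le e^\delta(y_i+e^{-L})$, as one checks separately for $y_i\ge e^{-L}$ and $y_i<e^{-L}$. Therefore

$$\Phi(R_{t+1})-\Phi(R_t)\le e^{2\delta}\sum_iY_t(i)\,\big(y_i+e^{-L}\big).$$

Now take expectations and sum over $t$. Using (5), $3MDne^{-L}\le\epsilon$ and $\Phi(R_1)\le nr_0=\epsilon T$, we obtain (7).

**Step 4: the counters are accurate.** Let $\mathcal E$ be the event that, for every $i$,

- (a) the counter of $i$ is raised at most $C$ times, and
- (b) $\sum_t\bar h_t(i)\le e^{3\delta}R_{T+1}(i)$.

We show that $\Pr[\mathcal E^c]\le1/(2\kappa)$.

If (a) fails for $i$, then $R_{T+1}(i)>e^Lr_0$. By (5), Markov's inequality and a union bound, this happens for some $i$ with probability at most $4n^2\kappa e^{-L}\le1/(4\kappa)$.

Next fix $i$ and a value $r=r_0(1+\eta)^j$, where $j$ is an integer in $[0,C]$. Let $\lambda=\delta/(\eta r)$. If $R_t(i)\le r$, then $0\le\lambda Y_t(i)\le\delta$, and so $e^{-\lambda Y_t(i)}\le1-(1-\delta/2)\lambda Y_t(i)$. In that case

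$$\mathbb E_t\exp\big(\lambda(1-\delta/2)\bar h_t(i)-\lambda Y_t(i)\big)\le1 .$$

It follows that

$$W=\exp\Big(\lambda\sum_{t:\,R_t(i)\le r}\big((1-\delta/2)\bar h_t(i)-Y_t(i)\big)\Big)$$

has expectation at most $1$.

Suppose that $R_{T+1}(i)=r$ and that (b) fails for $i$. Then the sum runs over all $t$, and $\sum_tY_t(i)\le r$. Since $(1-\delta/2)e^{3\delta}\ge1+2\delta$, we get $W\ge e^{2\delta\lambda r}=e^{2L}$. This has probability at most $e^{-2L}$.

Take a union bound over $i$ and $j$, and use $L^2\le e^L$. The probability that (a) holds for all $i$ while (b) fails for some $i$ is at most

$$n(C+1)e^{-2L}\le3n\delta^{-2}e^{-L}\le\frac1{4\kappa}.$$

**Step 5: conclusion.** Assume (2). Then $\Delta_if(x_t,A_t)\le f(x_t,\{i\})\le3MD$, so $h_t(i)=\Delta_if(x_t,A_t)$.

Let $\mathcal Q=\{t:J_t=\emptyset\}$. For $t\in\mathcal Q$, every $i$ satisfies $h_t(i)\le\xi_i\eta R_t(i)$, and hence $h_t(i)=\bar h_t(i)$. By monotonicity and submodularity,

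$$f(x_t,O)\le f(x_t,A_t)+\sum_{i\in O}\bar h_t(i)\qquad\text{for all }t\in\mathcal Q\text{ and }O\in\mathcal I .$$

On $\mathcal E$ we have $|\mathcal Q|\ge T-nC\ge(1-\delta)T$. Sum the last inequality over $\mathcal Q$, and use convexity, nonnegativity and (b). On $\mathcal E$, simultaneously for all $O\in\mathcal I$,

$$(1-\delta)T\,f(x_{sol},O)\le\sum_{t=1}^Tf(x_t,A_t)+e^{3\delta}\sum_{i\in O}R_{T+1}(i)\le\sum_{t=1}^Tf(x_t,A_t)+e^{3\delta}\Phi(R_{T+1}).$$

The right side is always nonnegative and does not depend on $O$. By (6) and (7), its expectation is at most $e^{5\delta}T\big(\frac e{e-1}(\mathrm{OPT}+\epsilon)+2\epsilon\big)$.

Let $\alpha=(1-\delta)e^{-5\delta}(1-1/e)$, which is at least $1-1/e-4\delta$. We have shown that

$$\alpha\,\mathbb E\big[\bar\phi(x_{sol})\mathbf 1_{\mathcal E}\big]\le\mathrm{OPT}+3\epsilon .$$

By (2), the event $\mathcal E^c$ contributes at most $3MD/(2\kappa)\le2\epsilon$ to $\mathbb E\bar\phi(x_{sol})$. ∎

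### A.5 Proof of Theorem 4: Level Reweighted-Greedy (LRG) Convergence

Steps 1–3 analyze one call of Algorithm 2.

**Step 1: cuts.** By convexity, no cut removes a point with $\bar\phi\le\theta$. So the answer "$\mathrm{OPT}>\theta$" is always correct.

The sets $\mathcal C$ are convex and nested. If $x'$ is a later iterate than $x$, the projection inequality therefore gives

$$\|x'-x\|^2\le\|x'-x_0\|^2-\|x-x_0\|^2.\tag{8}$$

A cut that leaves $\mathcal C$ nonempty moves the iterate by more than $\epsilon/M$. By (8), there are at most $\kappa^2+1$ cuts.

**Step 2: cost.** Let $H$ be the number of iterations, and let $H'$ be the number of scans that are not recorded. Then $H\le\kappa^2+1+T+H'$.

By Lemma 2, whatever the past, an iteration produces an unrecorded scan with probability at most $\zeta=1/(2(\kappa^2+2))$. So $\mathbb EH'\le\zeta\,\mathbb EH$. Applying these two inequalities to truncated runs and passing to the limit gives

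$$\mathbb EH\le2(\kappa^2+1+T),\qquad\mathbb EH'\le T.$$

Thus there are at most $2T$ scans and $O(nT+ks(\kappa^2+T))$ queries in expectation. Each query adds at most one inspection. Since $T=O(P)$ and $P\le\kappa$, one call obeys the bounds of the theorem.

**Step 3: averaging.** We show that a returned point satisfies

$$(1-\delta)\,\alpha_k\,\bar\phi(x_{sol})\le\theta+2\epsilon.\tag{9}$$

Let $(x_1,B_1),\dots,(x_T,B_T)$ be the recorded pairs. Each recording multiplies $w(V)$ by at most $1+1/T$, so at the end $w(V)<3n=\beta^{q+1}$. Hence every element lies in at most $q$ of the sets $B_t$.

By (8), the squared diameters of the $2N$ blocks sum to at most $D^2$. So each of the $N$ selected blocks has squared diameter at most $D^2/N$.

Fix $O$ with $|O|\le k$. Call a selected block *dirty* if one of its sets $B_t$ meets $O$. There are at most $\min\{N,qk\}$ dirty blocks.

For the analysis only, choose one index uniformly and independently from each dirty block. Represent a dirty block by its chosen point, and every other selected block by its mean. Let $\tilde x$ be the average of the $N$ representatives. Let $O'$ be obtained from $O$ by deleting the sets $B_t$ of the chosen indices. We use three facts.

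*(i) The value of $O'$ at $\tilde x$ is small.* The set $O'$ avoids $B_t$ for every $x_t$ that enters $\tilde x$. At each recorded point, the greedy set has value at most $\theta+\epsilon$. By Lemma 2 and convexity,

$$\alpha_kf(\tilde x,O')\le\theta+\epsilon .$$

*(ii) The point $\tilde x$ is close to $x_{sol}$.* The difference $\tilde x-x_{sol}$ is a sum of independent centered vectors, one for each dirty block. Each has squared norm at most $D^2/N^3$. By the choice of $N$,

$$\mathbb E\|\tilde x-x_{sol}\|^2\le\frac{\min\{N,qk\}\,D^2}{N^3}\le\frac{D^2}{\kappa^2}=\frac{\epsilon^2}{M^2}.$$

*(iii) The set $O'$ retains most of the value of $O$.* Each element of $O$ is deleted with probability at most $q/m\le\delta$. Order $O$, and let $O_{<i}$ be the set of elements preceding $i$. By submodularity,

$$f(x_{sol},O')\ge f(x_{sol},\emptyset)+\sum_{i\in O'}\Delta_if(x_{sol},O_{<i}).$$

All terms on the right are nonnegative, so $\mathbb Ef(x_{sol},O')\ge(1-\delta)f(x_{sol},O)$.

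Combining these facts with the Lipschitz bound gives

$$(1-\delta)f(x_{sol},O)\le\mathbb Ef(\tilde x,O')+M\,\mathbb E\|\tilde x-x_{sol}\|\le\frac{\theta+\epsilon}{\alpha_k}+\epsilon .$$

This proves (9).

**Step 4: bisection.** LRG keeps two numbers $\theta_-<\theta_+$ and a point $\hat x$. Initially $\theta_-=0$, $\theta_+=3MD$ and $\hat x=x_0$. While $\Gamma=\theta_+-\theta_-$ exceeds $\epsilon$, it calls Algorithm 2 with level $\theta=\theta_-+\Gamma/4$ and accuracy $\Gamma/4$.

- If the answer is "$\mathrm{OPT}>\theta$", it sets $\theta_-=\theta$.
- Otherwise it sets $\hat x=x_{sol}$ and $\theta_+=\theta+\Gamma/2$.

Assume (2). By Step 1 and (9), the inequalities $\theta_-\le\mathrm{OPT}$ and $(1-\delta)\alpha_k\bar\phi(\hat x)\le\theta_+$ hold throughout. At termination, $(1-\delta)\alpha_k\bar\phi(\hat x)\le\mathrm{OPT}+\epsilon$. Since $(1-\delta)\alpha_k\ge1-1/e-\delta$, this is the claimed guarantee.

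Each call multiplies $\Gamma$ by $3/4$. The successive values $4MD/\Gamma$ of the accuracy parameter therefore increase geometrically, and they lie in $[4/3,4\kappa]$. The bounds of Step 2 grow at least as fast as the $2/3$ power of this parameter. Their sum over all calls is thus within a constant factor of their value at $\kappa$. ∎
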